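# Exact Local Minimaxity of Sample Average Approximation and Isoparametric Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Yuan (2026) computed two constants for linear stochastic optimization over a shrinking Kullback–Leibler (KL) neighborhood: the minimax regret, and the maximal regret of the plug-in rule. We determine all instances at which the two agree for every neighborhood radius. At such an instance, a decision maker who knows the reference distribution and the radius cannot improve on sample average approximation (SAA) to leading order. This happens exactly when the local geometry, standardized by the noise covariance, is that of an *isoparametric body*: the convex hull of a reflection-group orbit of leaves of an isoparametric foliation. The feasible set may be any compact convex set. Smoothness of the set of extreme points, constancy of its principal curvatures, and the reflection group are all deduced from optimality. The class contains the familiar symmetric problems, and it also contains bodies whose isometry group is not transitive on their extreme points. For optimal faces with a smooth boundary, exact optimality at a single radius already forces an ellipsoid matched to the covariance.

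**MSC2020 subject classifications:** Primary 62C20, 90C15; secondary 53C40, 52A20.

## 1 Introduction

Consider maximizing $w^\top\mu$ over a compact convex set $\Omega\subset\mathbb R^d$, where $\mu$ is the unknown mean of $n$ independent observations. SAA maximizes $w^\top\bar x$ instead. Yang and Yuan (2026) compare its expected regret with the minimax regret over all laws $Q$ satisfying $D_{\mathrm{KL}}(Q\|P)\le M^2/(2n)$. After normalization, the minimax regret tends to a constant $V_M$, and the maximal regret of truncated SAA tends to a constant $C_M\ge V_M$.

The minimax rule may use $P$ and $M$, whereas SAA uses neither, so one expects a gap. At smooth instances the gap closes as $M\to\infty$. Yet in a choice between two alternatives that are tied under $P$, there is no gap at any radius. We ask:

> For which instances is $C_M=V_M$ for every $M$?

The classical explanation for exact optimality of a plug-in rule is invariance under a group that permutes the extreme decisions transitively. We show that such a group is not necessary. What is required is a curvature condition on the set of extreme optimal decisions, namely the one that defines isoparametric submanifolds.

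### 1.1 Main contributions

**A classification over all convex feasible sets.** SAA is exactly minimax at every radius if and only if the standardized optimal face is an isoparametric body. Otherwise it is strictly suboptimal at every sufficiently small radius (Theorem 3.2).

**Regularity from optimality.** The main step concerns an arbitrary prior on a sphere. Suppose that the Gaussian observation and the posterior mean have the same nearest point in the support. Then the support is a finite union of leaves of one isoparametric foliation, permuted by a reflection group (Theorem 3.4). No smoothness, connectedness, or algebraicity is assumed.

**Exact optimality without transitive symmetry.** With isotropic Gaussian data, SAA is minimax on every isoparametric body at every sample size (Corollary 3.3). This includes an explicit body in $\mathbb R^{16}$ that is not the convex hull of any orbit of isometries (Example 3.8).

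**One radius suffices for smooth faces.** If the standardized face has a smooth boundary and is not a Euclidean ball, SAA is strictly suboptimal at every finite radius. For strictly convex faces the gap persists as $M\to\infty$ (Theorem 3.5).

### 1.2 Relation to existing literature

**Local minimax theory for SAA.** We use the limit theorems of Yang and Yuan (2026), restated in (2.3). They prove rate optimality at nonsmooth instances and sharp optimality at smooth instances as $M\to\infty$. They do not determine when equality holds at a fixed radius.

**Selection of the best population.** For the simplex, optimality of the natural rule under permutation invariance is due to Bahadur and Goodman (1952), Lehmann (1966), and Eaton (1967). Joo (2025) characterizes the minimax-regret rule on the simplex for general covariance and finds that unequal variances can destroy optimality with three or more arms. Krishnamurthy (2015) gives an invariance condition under which maximum likelihood is minimax for finitely many Gaussian means and zero–one loss. These problems have finitely many extreme decisions. The main difficulty here is that the extreme points may form an infinite and irregular set.

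**Reflection groups and polar representations.** Our sufficiency proof uses the fact that the gradient of an invariant convex function preserves Weyl chambers. This idea belongs to the theory of group majorization (Eaton and Perlman, 1977; Lewis, 1996). Larotonda and Tam (2026) identify the group actions underlying that theory as polar representations whose Weyl group is a reflection group. Their setting starts with a group, and ours does not.

**Isoparametric geometry.** We rely on the structure theory of Terng (1985, 1986), Hsiang, Palais and Terng (1988), and Palais and Terng (1988), and on the examples of Ferus, Karcher and Münzner (1981). Heintze, Olmos and Thorbergsson (1991) characterize the leaves among smooth submanifolds by constancy of principal curvatures.

Several other ideas have precedents. Using the Laplacian on a foliation in place of group averaging follows Lytchak and Radeschi (2018). The subspaces in Section C.1 resemble the generalized sections of Gorodski, Olmos and Tojeiro (2004). Stationary phase on homogeneous leaves goes back to Duistermaat, Kolk and Varadarajan (1983), and the cancellation (C.6) is familiar from Dunkl (1989).

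### 1.3 Organization

Section 2 defines the two constants and reduces the question to support functions. Section 3 states the classification and gives examples. Section 4 discusses what remains open. All proofs are in the Supplement.

## 2 Minimax and Plug-in Constants

### 2.1 Problem setup

Write $|\cdot|$ for the Euclidean norm and $h_K(y)=\max_{w\in K}\langle w,y\rangle$ for the support function of a compact set $K$. Let $w_*(y)$ be a measurable maximizer over $\Omega$. The regret of a decision $w$ at mean $\mu$ is $h_\Omega(\mu)-\langle w,\mu\rangle$.

The reference law $P$ has mean $\mu$, covariance $\Sigma\succ0$, and a moment generating function that is finite near zero. Put
$$r_\mu(t)=h_\Omega(\mu+t)-h_\Omega(\mu)-\langle w_*(\mu),t\rangle .$$
As in Yang and Yuan (2026), assume that for some positive scale $a(\varepsilon)\to0$,
$$r_\mu(\varepsilon t)/a(\varepsilon)\longrightarrow\psi(t)\qquad(\varepsilon\downarrow0,\ t\in\mathbb R^d),\tag{2.1}$$
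where $\psi$ is finite and not identically zero.

Set $\Psi=\psi\circ\Sigma^{1/2}$ and let $G\sim\mathcal N(0,I_d)$. Define, for almost every $y$,
$$D(t,y)=\Psi(t)-\Psi(y)-\langle\nabla\Psi(y),t-y\rangle\ge0,\qquad \rho(t)=\mathbb E\,D(t,t+G).$$
For a prior $\pi$, let $T\sim\pi$ be independent of $G$, and put $Y=T+G$ and $m_\pi(Y)=\mathbb E[T\mid Y]$. The two constants are
$$C_M=\max_{|t|\le M}\rho(t),\qquad V_M=\sup_{\pi:\ |T|\le M}\mathcal B(\pi),\qquad \mathcal B(\pi)=\mathbb E\big[\Psi(T)-\Psi(m_\pi(Y))\big].\tag{2.2}$$
Their increasing limits are denoted $C_\infty$ and $V_\infty$.

Let $\mathcal R^*_{n,M}$ be the minimax expected regret over $\{Q:D_{\mathrm{KL}}(Q\|P)\le M^2/(2n)\}$. Let $\mathcal R^{\mathrm{SAA}}_{n,M}$ be the maximal expected regret of SAA over this set. Let $\mathcal R^{\mathrm{tr}}_{n,M}$ be the same quantity after the observations are clipped coordinatewise at $\log^2(n+1)$. Theorems 5.2 and 6.1 of Yang and Yuan (2026) give
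$$\frac{\mathcal R^*_{n,M}}{a(n^{-1/2})}\to V_M>0,\qquad \frac{\mathcal R^{\mathrm{tr}}_{n,M}}{a(n^{-1/2})}\to C_M\le\liminf_{n\to\infty}\frac{\mathcal R^{\mathrm{SAA}}_{n,M}}{a(n^{-1/2})}.\tag{2.3}$$
By their Section 6.2, the last ratio converges to $C_M$ whenever $n\,a(n^{-1/2})\to\infty$.

We call SAA *exactly minimax at radius $M$* if $\mathcal R^{\mathrm{SAA}}_{n,M}/\mathcal R^*_{n,M}\to1$.

### 2.2 Reduction to first-order geometry

**Proposition 2.1 (Homogeneity and exactness).** *The function $\psi$ is positively homogeneous of some degree $\alpha\ge1$. Ordinary SAA is exactly minimax at radius $M$ if and only if $C_M=V_M$, and the same holds for truncated SAA. If $\alpha>1$, then $C_M>V_M$ for every finite $M>0$.*

When $\alpha=1$, we have $\Psi=h_F$ for a compact convex set $F$ with more than one point. We call $F$ the *standardized face*. If the optimizer at $\mu$ is not unique, (2.1) always holds with $a(\varepsilon)=\varepsilon$, and $F$ is a translate of the image of the optimal face under $\Sigma^{1/2}$ (Yang and Yuan, 2026, Corollary 4.1). In particular, every shape of $F$ occurs, by taking $\mu=0$.

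## 3 Classification of Exactly Minimax Instances

### 3.1 Isoparametric bodies

A submanifold of $\mathbb R^d$ is *isoparametric* if its normal bundle is flat and its principal curvatures along each parallel normal field are constant. Let $N$ be such a submanifold, compact, connected, and contained in a sphere centered at the origin. We allow $N$ to be a point.

Let $\mathfrak a$ be the normal space at a base point of $N$. Parallel transport to $x\in N$ does not depend on the path and is a linear isometry $\tau_x$ from $\mathfrak a$ onto the normal space at $x$. The *leaves*
$$N_\xi=\{\tau_x\xi:x\in N\},\qquad\xi\in\mathfrak a,$$
partition $\mathbb R^d$. Their dimension drops on finitely many *focal hyperplanes* $H_i\subset\mathfrak a$. The drop $k_i\ge1$ at a generic point of $H_i$ is its *multiplicity*. The reflections in the $H_i$ generate a finite group $W_0$.

For example, let $N$ consist of the real symmetric matrices with a given simple spectrum. Then $\mathfrak a$ is the space of diagonal matrices, the leaves are the isospectral sets, and $W_0$ permutes the eigenvalues.

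**Definition 3.1.** An *isoparametric body* is a translate of
$$\operatorname{conv}\bigcup_{\gamma\in W}N_{\gamma v},$$
where $v\in\mathfrak a$, and $W\supseteq W_0$ is a finite reflection group on $\mathfrak a$ that permutes the focal hyperplanes and preserves their multiplicities.

The union lies on a sphere and is therefore the set of extreme points. All its leaves have the same dimension. The group $W$ acts only on $\mathfrak a$ and is not required to extend to symmetries of the body.

### 3.2 The classification

**Theorem 3.2 (Exact minimaxity at every radius).** *In the setting of Section 2.1, the following are equivalent.*

1. *SAA is exactly minimax at every radius $M>0$.*
2. *SAA is exactly minimax along some sequence of radii $M_j\downarrow0$.*
3. *The degree $\alpha$ equals $1$, and the standardized face is an isoparametric body.*

Thus optimality at small radii implies optimality at all radii. The positive part of the theorem also has a finite-sample form.

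**Corollary 3.3 (Finite-sample minimaxity).** *Suppose the observations are $\mathcal N(\mu,\Sigma)$ and $\Sigma^{1/2}\Omega$ is an isoparametric body. For every $n$, SAA minimizes the maximal expected regret over $\mu\in\mathbb R^d$, and also over each ellipsoid $\{\mu:\mu^\top\Sigma^{-1}\mu\le R^2\}$.*

### 3.3 Rigidity of the posterior mean

As $M\downarrow0$, rescaled least favorable priors accumulate at a measure on a sphere. The necessity part of Theorem 3.2 comes from the following statement about such measures.

**Theorem 3.4 (Priors whose posterior mean preserves the decision).** *Let $\nu$ be a probability measure on the unit sphere of $\mathbb R^d$, with support $E$, and suppose $\operatorname{conv}E$ has nonempty interior. Assume that for almost every $y$, the point of $E$ nearest to $y$ is also a point of $E$ nearest to $m_\nu(y)$. Then $E=\bigcup_{\gamma\in W}N_{\gamma v}$ for some $N,W,v$ as in Definition 3.1.*

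### 3.4 Smooth faces and a single radius

Call $F$ *smooth* if, within its affine hull, it has a unique supporting hyperplane at every boundary point.

**Theorem 3.5 (Single-radius rigidity).** *Suppose the standardized face $F$ is smooth, has dimension at least two, and is not a Euclidean ball in its affine hull. Then $C_M>V_M$ for every finite $M>0$. If $F$ is also strictly convex, then $C_\infty>V_\infty$.*

### 3.5 Examples

In the first three examples, $\mu=0$ and $\Sigma$ is the identity.

**Example 3.6 (Matrix decisions).** Principal orbits of polar representations are isoparametric (Palais and Terng, 1988). Hence SAA is exactly minimax on the set $\{0\preceq X\preceq I,\ \operatorname{tr}X=q\}$ used in principal component analysis. The same holds on $\operatorname{conv}SO(p)$ and on nuclear-norm and operator-norm balls. The operator-norm ball of square matrices shows why $W$ may exceed $W_0$: its extreme points form the two components of $O(p)$.

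**Example 3.7 (Group-sparse decisions).** Let
$$\Omega=\Big\{(w_1,\dots,w_q):w_j\in\mathbb R^{d_j},\ \sum_j|w_j|/\lambda_j\le1\Big\}.$$
The extreme points form spheres of radii $\lambda_j$ and dimensions $d_j-1$. For an isoparametric body, the radii must be equal and the dimensions must be equal. Conversely, if they are, take $N$ to be a product of spheres (a point if $d_j=1$) and $W$ to be the signed permutations. So when the block sizes differ, no choice of weights makes SAA exactly minimax at all radii.

**Example 3.8 (No transitive symmetry).** Choose symmetric $16\times16$ matrices $\Gamma_0,\dots,\Gamma_3$ with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$, and let
$$\Omega=\operatorname{conv}\{w\in\mathbb R^{16}:|w|=1,\ w^\top\Gamma_iw=0\text{ for }i=0,\dots,3\}.$$
The generating set is a focal leaf of an isoparametric family with multiplicities $(3,4)$. No group of ambient isometries acts transitively on it (Ferus, Karcher and Münzner, 1981, Theorems 4.1, 4.2 and 5.2). Nevertheless, SAA is exactly minimax on $\Omega$ at every radius and, for Gaussian data, at every sample size.

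**Example 3.9 (Two instances of Yang and Yuan).** Their Example 4.9 is the planar $\ell_{4/3}$ ball, which is smooth, strictly convex, and not an ellipse. At $\mu=0$, Theorem 3.5 gives $C_M>V_M$ for every $\Sigma$ and every $M\in(0,\infty]$. Their Example 4.11 has rate $1/(\sqrt n\log n)$ and $\psi(t)=|t_2|$. Its standardized face is a segment, so SAA is exactly minimax at every radius although the optimizer is unique.

**Table 1.** Local geometry and exactness of SAA.

| Local geometry | Conclusion |
|---|---|
| $\alpha>1$ | $C_M>V_M$ for all finite $M$ |
| $\alpha=1$, isoparametric body | $C_M=V_M$ for all $M$ |
| $\alpha=1$, smooth face other than a ball | $C_M>V_M$ for all finite $M$ |
| $\alpha=1$, any remaining face | $C_M>V_M$ for all sufficiently small $M$ |

## 4 Discussion

Knowledge of the reference law and the radius improves the leading regret constant at some radius unless the standardized face is an isoparametric body. On such a body, Gaussian smoothing preserves the functions that are constant on leaves. This property does the work of group invariance, and it survives in examples that have no transitive group.

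Theorem 3.2 concerns all radii together. At one prescribed radius, including $M=\infty$, we have proved necessity only for the smooth faces covered by Theorem 3.5. We do not know whether a nonsmooth face outside Definition 3.1 can satisfy $C_M=V_M$ at some radius. We also have no quantitative bound on $C_M/V_M$ in terms of the distance from $F$ to the isoparametric bodies.

---

# Supplement

**Proof roadmap.** Section A expresses exactness through least favorable priors and reduces necessity to Theorem 3.4. Section B records the geometric facts we use and proves sufficiency. Section C proves Theorem 3.4. There, the minimal subspaces preserved by the posterior mean turn out to be the normal spaces of an isoparametric submanifold, and two orders of a stationary phase expansion produce the group $W$. Section D treats smooth faces by spherical harmonics.

## A Decision-Theoretic Tools

### A.1 A criterion for equality

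The following is the usual equalizer–Bayes criterion in the present notation.

**Lemma A.1.** *For every compactly supported prior $\pi$,*
$$\int\rho\,d\pi=\mathcal B(\pi)+\mathbb E\,D(m_\pi(Y),Y).\tag{A.1}$$
*For finite $M$, we have $C_M=V_M$ if and only if some prior supported on $\{|t|\le M:\rho(t)=C_M\}$ satisfies*
$$D(m_\pi(y),y)=0\quad\text{for almost every }y.\tag{A.2}$$

*Proof.* Conditioning $\int\rho\,d\pi=\mathbb E\,D(T,Y)$ on $Y$ gives (A.1). The function $\Psi$ has polynomial growth, by the homogeneity shown at the start of Section A.2, so $\rho$ is continuous.

If priors on the ball converge weakly, their posterior means and marginal densities converge pointwise. By dominated convergence, $\mathcal B$ is weakly continuous, so $V_M$ is attained. The criterion follows from (A.1), because $D\ge0$ and $Y$ has a positive density. ∎

When $\Psi=h_F$, write $h=h_F$. Then $\partial h(y)$ is the set of maximizers of $\langle\cdot,y\rangle$ over $F$, and
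$$D(t,y)=h(t)-\langle\nabla h(y),t\rangle,\qquad \rho(t)=h(t)-\langle t,\nabla\mathsf Sh(t)\rangle,\tag{A.3}$$
where $\mathsf Sf(t)=\mathbb Ef(t+G)$. Condition (A.2) says that $\nabla h(y)\in\partial h(m_\pi(y))$.

Translating $F$ changes neither $\rho$ nor $\mathcal B$. If $F$ lies in a linear subspace, both constants can be computed within that subspace. This is clear for $C_M$. For $V_M$, Jensen's inequality shows that discarding the orthogonal coordinates of $T$ and $Y$ can only increase $\mathcal B$.

An isoparametric body in a subspace is also one in $\mathbb R^d$: add the orthogonal complement to $\mathfrak a$ and let $W$ act trivially on it. We may therefore assume that $F$ has nonempty interior whenever convenient.

### A.2 Proof of Proposition 2.1

The function $\psi$ is convex and nonnegative, with $\psi(0)=0$. Choose $t_0$ with $\psi(t_0)>0$. For $\lambda>0$, (2.1) gives
$$\frac{a(\lambda\varepsilon)}{a(\varepsilon)}=\frac{r_\mu(\lambda\varepsilon t_0)/a(\varepsilon)}{r_\mu(\lambda\varepsilon t_0)/a(\lambda\varepsilon)}\longrightarrow c(\lambda):=\frac{\psi(\lambda t_0)}{\psi(t_0)}.$$
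Hence $\psi(\lambda t)=c(\lambda)\psi(t)$ for all $t$. Since $c$ is continuous and multiplicative, $c(\lambda)=\lambda^\alpha$. Convexity gives $\alpha\ge1$.

Suppose $\alpha>1$. By Euler's identity, for $|t|\le M$,
$$D(t,sz)=\Psi(t)+(\alpha-1)s^\alpha\Psi(z)-s^{\alpha-1}\langle\nabla\Psi(z),t\rangle .$$
For large $s$ this is positive, uniformly over $t$ and over $z$ in a small ball on which $\Psi$ is bounded away from zero. So (A.2) fails for every prior on the ball, and $C_M>V_M$. By (2.3), neither rule is exactly minimax.

Suppose $\alpha=1$. The nondecreasing function $\varepsilon\mapsto r_\mu(\varepsilon t_0)$ has doubling ratio tending to $2<2^{3/2}$. Therefore $a(\varepsilon)\ge c'\varepsilon^{3/2}$ for some $c'>0$ and all small $\varepsilon$, and $n\,a(n^{-1/2})\to\infty$. Both plug-in ratios in (2.3) then converge to $C_M$. ∎

### A.3 Necessity in Theorem 3.2

Statement 1 trivially implies statement 2. We show that statement 2 implies statement 3, using Theorem 3.4.

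By Proposition 2.1, $\alpha=1$. Assume $F$ has nonempty interior. Translate it so that $\mathbb E\nabla h(G)=0$, and rescale so that $\max_{w\in F}|w|=1$. Then (A.3) gives $\rho(t)=h(t)+O(|t|^2)$ near zero.

Let $\pi_j$ be the prior given by Lemma A.1 at radius $M_j$. Let $\nu_j$ be the law of $T/M_j$ under the probability measure proportional to $e^{-|t|^2/2}\pi_j(dt)$, and let $\Lambda_j$ be its log moment generating function. Then $m_{\pi_j}(y)=M_j\nabla\Lambda_j(M_jy)$. Since $\nabla h$ is homogeneous of degree zero, (A.2) becomes
$$h(\nabla\Lambda_j(y))=\langle\nabla h(y),\nabla\Lambda_j(y)\rangle\quad\text{for almost every }y.\tag{A.4}$$

Every $u\in\operatorname{supp}\nu_j$ satisfies $|u|\le1$ and $h(u)\ge1-O(M_j)$. A weak limit point $\nu$ therefore has support $E\subseteq\{|u|\le1,\ h(u)=1\}$, which is the set of unit vectors in $F$. For a prior on the unit sphere, the posterior mean is the gradient of the log moment generating function. Passing to the limit in (A.4) thus gives
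$$\nabla h(y)\in\partial h(m_\nu(y))\quad\text{for almost every }y.\tag{A.5}$$

For almost every $y$, (A.5) holds at all the points $sy$ with $s\in\mathbb N$, and $\langle\cdot,y\rangle$ has a unique maximizer $v$ on $E$. As $s\to\infty$, $m_\nu(sy)\to v$. Hence $\nabla h(y)\in\partial h(v)=\{v\}$. It follows that $h=h_E$, so $F=\operatorname{conv}E$. Now (A.5) is the hypothesis of Theorem 3.4, and $F$ is an isoparametric body. ∎

## B Isoparametric Foliations and Sufficiency

### B.1 Facts from the structure theory

Retain the notation of Section 3.1. Write $H_i=\ker\ell_i$, where $\ell_i=\langle\eta_i,\cdot\rangle$ and $|\eta_i|=1$. A point of $\mathfrak a$ is *regular* if it lies on no $H_i$. Put
$$J=\prod_i|\ell_i|^{k_i},\qquad\beta=\nabla\log J=\sum_i\frac{k_i\eta_i}{\ell_i},\qquad\mathcal L=\Delta_{\mathfrak a}+\langle\beta,\nabla\rangle .$$
Let $\sigma_\xi$ be the law of $\tau_x\xi$ when $x$ is uniform on $N$.

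The following facts are from Terng (1985, 1986), Hsiang, Palais and Terng (1988), and Palais and Terng (1988, Chapters 6 and 8). If $N$ lies in a proper affine subspace, they follow by splitting off a Euclidean factor.

**(I1)** The group $W_0$ permutes the $H_i$ and preserves multiplicities. The leaves are compact submanifolds that partition $\mathbb R^d$, and $N_\xi\cap\mathfrak a=W_0\xi$. The map $x\mapsto\tau_x\xi$ is a submersion onto $N_\xi$, so $\sigma_\xi$ has a smooth positive density on $N_\xi$.

**(I2)** For regular $y\in\mathfrak a$, the critical points of $\langle\cdot,y\rangle$ on $N_v$ are the points of $W_0v$. The Hessian at $v$ has eigenvalues $-\ell_i(y)/\ell_i(v)$, with multiplicity $k_i$, for those $i$ with $\ell_i(v)\ne0$. The corresponding eigenspaces do not depend on $y$. For all $x\in N$ and $\xi\in\mathfrak a$,
$$h_{N_v}(\tau_x\xi)=\max_{\gamma\in W_0}\langle\gamma v,\xi\rangle .$$

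**(I3)** Lebesgue measure is proportional to $\int_{\mathfrak a}\sigma_\xi\,J(\xi)\,d\xi$. If $f$ is smooth and constant on leaves, then at regular $\xi$,
$$\nabla f(\tau_x\xi)=\tau_x\nabla(f|_{\mathfrak a})(\xi),\qquad\Delta f(\tau_x\xi)=\mathcal L(f|_{\mathfrak a})(\xi).$$

**(I4)** Every $W_0$-invariant polynomial on $\mathfrak a$ extends to a polynomial on $\mathbb R^d$ that is constant on leaves.

### B.2 Sufficiency in Theorem 3.2

Let $F=\operatorname{conv}\bigcup_{\gamma\in W}N_{\gamma v}$. Call a function *basic* if it is constant on leaves and its restriction to $\mathfrak a$ is $W$-invariant. By (I2),
$$h(\tau_x\xi)=\max_{\gamma\in W}\langle\gamma v,\xi\rangle,\tag{B.1}$$
so $h$ is basic.

*Smoothing preserves basic functions.* Since $W$ preserves multiplicities, it preserves $J$ and commutes with $\mathcal L$. By (I3), $\Delta$ maps basic polynomials to basic polynomials. So does $\mathsf S=e^{\Delta/2}$.

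Now let $f$ be basic and continuous, with at most linear growth. Polynomials are dense in $L^2(\mathfrak a,Je^{-|\xi|^2/2}d\xi)$. By averaging over $W$ and using (I3) and (I4), we see that $f$ is a limit of basic polynomials in $L^2(\mathcal N(0,I_d))$. For each $t$, the functional $f\mapsto\mathsf Sf(t)$ is continuous on that space. Hence $\mathsf Sf$ is basic. Dilations also preserve basic functions, so $\rho$ is basic by (A.3).

*A nearly least favorable prior.* Fix $M,\varepsilon>0$. Let $\pi$ have density
$$\varphi(t)\propto(\rho(t)-C_M+\varepsilon)_+\,(M-|t|)_+ .$$
This density is basic, and $\int\rho\,d\pi\ge C_M-\varepsilon$. The function $\Lambda_\pi(y)=\log\mathsf S\varphi(y)+|y|^2/2$ is convex and basic, and its gradient is $m_\pi$.

Almost every $y$ equals $\tau_x\xi$ for some $\xi$ in an open chamber $\mathcal C$ of $W$. By (I3), $m_\pi(y)=\tau_x\xi'$, where $\xi'=\nabla(\Lambda_\pi|_{\mathfrak a})(\xi)$. If $\eta$ is a unit normal to a mirror of $W$, convexity gives
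$$\Lambda_\pi(\xi)=\Lambda_\pi\big(\xi-2\langle\eta,\xi\rangle\eta\big)\ge\Lambda_\pi(\xi)-2\langle\eta,\xi\rangle\langle\eta,\xi'\rangle .$$
So no mirror strictly separates $\xi$ from $\xi'$, and $\xi'\in\overline{\mathcal C}$.

Throughout $\overline{\mathcal C}$, the maximum in (B.1) is attained by the point $v_{\mathcal C}$ of $Wv$ that lies in $\overline{\mathcal C}$. Thus $\tau_xv_{\mathcal C}$ belongs to both $\partial h(y)$ and $\partial h(m_\pi(y))$, which proves (A.2). By (A.1), $V_M\ge C_M-\varepsilon$. Letting $\varepsilon\downarrow0$ and applying Proposition 2.1 shows that statement 3 implies statement 1. ∎

### B.3 Proof of Corollary 3.3

Take $F=\Sigma^{1/2}\Omega$ and $t=\sqrt n\,\Sigma^{-1/2}\mu$. The expected regret of SAA is $\rho(t)/\sqrt n$. Since $\bar x$ is sufficient, the smallest Bayes regret under a prior $\pi$ on $t$ is $\mathcal B(\pi)/\sqrt n$. Every rule therefore has maximal regret at least $V_M/\sqrt n=C_M/\sqrt n$ on $\{|t|\le M\}$. Letting $M\to\infty$ gives the statement on $\mathbb R^d$. ∎

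## C Proof of Theorem 3.4

Put $F=\operatorname{conv}E$ and $h=h_F$, and define
$$\Phi(y)=\int e^{\langle t,y\rangle}\nu(dt),\qquad\Lambda=\log\Phi,\qquad g=\nabla\Lambda=m_\nu .$$
The map $g$ is real analytic, $|g|\le1$, and
$$h(y)=\lim_{s\to\infty}\Lambda(sy)/s.\tag{C.1}$$

The hypothesis says that $\nabla h(y)\in\partial h(g(y))$ almost everywhere. The subdifferential at any point is the convex hull of the limits of gradients taken outside any prescribed null set (Clarke, 1983, Theorem 2.5.1). Since $\partial h$ has closed graph and convex values,
$$\partial h(y)\subseteq\partial h(g(y))\qquad\text{for every }y.\tag{C.2}$$
Taking $y=0$ gives $g(0)=0$. Thus $\nu$ is centered, and $0$ is an interior point of $F$.

### C.1 Invariant subspaces and polytopal projections

Call a linear subspace $L$ *invariant* if $g(L)\subseteq L$. Let $S(y)$ be the smallest invariant subspace containing $y$.

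**Lemma C.1.** *For every $y$, the function $h$ is linear on a neighborhood of $y$ in $S(y)$.*

*Proof.* We use the following elementary fact: if $\partial h(z)$ and $\partial h(z')$ intersect, their intersection is $\partial h(z+z')$.

The set $K=\{z:\partial h(z)\supseteq\partial h(y)\}$ is a closed convex cone on which $h$ is linear. Let $K_0$ be the face of $K$ that contains $y$ in its relative interior.

For $s>0$, let $y_s$ minimize $|z-y|^2/2+s\Lambda(z)$, so that $y=y_s+sg(y_s)$. By (C.2) and the elementary fact, $\partial h(y)=\partial h(y_s)\subseteq\partial h(g(y_s))$. So $y_s$ and $g(y_s)$ lie in $K$. Because $K_0$ is a face containing $y$, both lie in $K_0$. Letting $s\downarrow0$ gives $g(y)\in K_0$.

Any $z$ in the relative interior of $K_0$ can be written as $\varepsilon y+z'$ with $\varepsilon>0$ and $z'\in K_0$. Hence $\partial h(z)=\partial h(y)$, and the same argument gives $g(z)\in K_0$. By analyticity, $\operatorname{span}K_0$ is invariant. It therefore contains $S(y)$, which proves the lemma. ∎

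Let $g=\sum_jg_j$ be the Taylor expansion at zero into homogeneous polynomial maps. Each $g_j$ is a gradient. By analyticity, a subspace is invariant exactly when every $g_j$ maps it into itself.

Let $\mathcal P$ be the smallest linear space of polynomial maps $\mathbb R^d\to\mathbb R^d$ that contains the identity and is closed under $p\mapsto g_j\circ p$ for all $j$. Then
$$S(y)=\{p(y):p\in\mathcal P\}.\tag{C.3}$$
Indeed, the right side is an invariant subspace containing $y$, and by induction it lies in every such subspace.

Let $r=\max_y\dim S(y)$ and $U=\{y:\dim S(y)=r\}$. By (C.3), the complement of $U$ is a proper algebraic set.

For a full-dimensional polytope in a Euclidean space, a *wall* is a linear hyperplane orthogonal to one of its edges.

**Lemma C.2.** *Let $y\in U$ and $S=S(y)$. The orthogonal projection $\Pi_S$ of $F$ onto $S$ is a polytope with $0$ in its interior. Every wall of $\Pi_S$ is invariant.*

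*Proof.* For $z\in S\cap U$ we have $S(z)=S$. By Lemma C.1, $h|_S$ is locally linear on $S\cap U$. This set is dense in $S$ and semialgebraic, so it has finitely many components. Hence the convex function $h|_S$, which is the support function of $\Pi_S$, is a maximum of finitely many linear functions.

Let $H$ be the wall of an edge, and let $z$ lie in the relative interior of the normal cone of that edge. Near $z$, the function $h|_S$ is linear only along directions in $H$. Since $S(z)\subseteq S$, Lemma C.1 gives $g(z)\in S(z)\subseteq H$. These points $z$ form an open subset of $H$, so $H$ is invariant by analyticity. ∎

### C.2 Construction of the foliation

**Lemma C.3.** *There are $y_0\in U$ and a compact connected isoparametric submanifold $N$ through $y_0$, contained in a sphere about the origin, with normal space $\mathfrak a=S(y_0)$ at $y_0$. The functions $\Lambda$ and $h$ are constant on its leaves.*

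*Proof.* Let $\mathcal A=\{\langle p,q\rangle:p,q\in\mathcal P\}$. Write $y\sim y'$ if $f(y)=f(y')$ for all $f\in\mathcal A$. Since $|y|^2\in\mathcal A$, each equivalence class is a compact subset of a sphere about the origin.

*Step 1: $\nabla f(y)\in S(y)$ for all $f\in\mathcal A$.* Let $L$ be invariant and $z\in L$. The derivative of $g_j$ at $z$ is symmetric and preserves $L$, so it also preserves $L^\perp$. By the chain rule and induction, the derivative of every $p\in\mathcal P$ at $y$ preserves $S(y)^\perp$. As $p(y),q(y)\in S(y)$, the derivative of $\langle p,q\rangle$ at $y$ vanishes on $S(y)^\perp$.

*Step 2: equivalent points are related by an isometry.* If $y\sim y'$, the rule $\tau(p(y))=p(y')$ defines a linear isometry $\tau:S(y)\to S(y')$ with $\tau y=y'$. It commutes with each $g_j$, and therefore with each $p\in\mathcal P$. So it preserves every $f\in\mathcal A$.

Near zero, $\Lambda(z)=\sum_j\langle g_j(z),z\rangle/(j+1)$. By analyticity $\tau$ preserves $\Lambda$, and by (C.1) it preserves $h$.

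If $y\in U$ and $y'\in S(y)$, then $\tau$ is an orthogonal symmetry of the full-dimensional polytope $\Pi_{S(y)}$. There are only finitely many such symmetries. Hence the class of $y\in U$ meets $S(y)$ in a finite set.

*Step 3: a generic class is a manifold.* Let $r'$ be the largest dimension of $\operatorname{span}\{\nabla f(y):f\in\mathcal A\}$. It is attained on an open set, and so at some $y_0\in U$.

Near any point where $r'$ is attained, choose $r'$ functions in $\mathcal A$ with independent gradients. All other members of $\mathcal A$ are locally constant on their joint level sets. So near that point, its class is a submanifold of codimension $r'$.

By Step 1, the class of $y_0$ meets $\mathfrak a=S(y_0)$ transversally at $y_0$, in dimension $r-r'$. Step 2 forces $r'=r$.

For $x\sim y_0$, let $\tau_x:\mathfrak a\to S(x)$ be the isometry of Step 2. Steps 1 and 2 give $\nabla f(x)=\tau_x\nabla f(y_0)$, so these gradients span $S(x)$. The whole class is therefore a compact submanifold with normal spaces $S(x)$. Let $N$ be its component through $y_0$.

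*Step 4: the normal bundle is flat.* For $\xi=p(y_0)\in\mathfrak a$, the normal field $x\mapsto\tau_x\xi=p(x)$ has tangential derivative, by Step 1. These fields are thus parallel, and they trivialize the normal bundle. In particular, $\tau_x$ is parallel transport.

*Step 5: the principal curvatures are constant.* Let $B_x(\xi)$ be the derivative of $x\mapsto\tau_x\xi$, which is minus the shape operator in the direction $\tau_x\xi$. These operators are symmetric and linear in $\xi$. They commute by the Ricci equation. Their joint eigenvalues are linear functionals $\lambda$ on $\mathfrak a$, and $\lambda(y_0)=1$ because $B_x(y_0)$ is the identity.

If $\xi\in\mathfrak a\cap U$, then $y_0=q(\xi)$ for some $q\in\mathcal P$. Hence $q(\tau_x\xi)=x$ for all $x\in N$, and $B_x(\xi)$ is invertible. Each hyperplane $\ker\lambda$ therefore lies in the proper algebraic set $\mathfrak a\setminus U$.

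That set contains only finitely many hyperplanes, and it does not depend on $x$. So the eigenvalue functionals range over a fixed finite set. By continuity and connectedness, they and their multiplicities are constant on $N$.

Thus $N$ is isoparametric. By Step 2, $\Lambda$ and $h$ are constant on its leaves. ∎

We now use the notation of Section B.1 for this $N$. The set $E=\{y:|y|=h(y)=1\}$ is a union of leaves. The points of $O=E\cap\mathfrak a$ are unit vectors in the polytope $\Pi=\Pi_{\mathfrak a}$, which lies in the unit ball. They are therefore vertices of $\Pi$, and $O$ is finite. By (I2), $\Pi=\operatorname{conv}O$. In summary,
$$E=\bigcup_{v\in O}N_v,\qquad O=\text{the vertex set of }\Pi,\qquad W_0O=O.\tag{C.4}$$

### C.3 Stationary phase at a wall

For $v\in O$, put
$$I_v=\{i:\ell_i(v)\ne0\},\qquad J_v=\prod_{i\in I_v}|\ell_i|^{k_i},\qquad\beta_v=\nabla\log J_v .$$
Let $c_i>0$ be the number of points of $O$ outside $H_i$. Write $s_H$ for the reflection in a hyperplane $H\subset\mathfrak a$.

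**Lemma C.4.** *Let $H=\eta^\perp$, with $|\eta|=1$, be a wall of $\Pi$ that is not focal. Then:*

(a) *$s_HO=O$.*

(b) *For each $v\in O$, the functions $J_v$ and $J_{s_Hv}$ are proportional on $H$.*

(c) *For every regular $y\in H$,*
$$\sum_ic_i\,k_i(k_i+2)\,\frac{\ell_i(\eta)}{\ell_i(y)}=0.$$

*Proof.* *The measure $\nu$ is smooth on $E$.* The convolution $\nu*\mathcal N(0,\varepsilon I)$ has density proportional to $e^{-|y|^2/(2\varepsilon)}\Phi(y/\varepsilon)$, which is constant on leaves. By (I3), it is a mixture of the measures $\sigma_\xi$. Letting $\varepsilon\downarrow0$ shows that $\nu$ is such a mixture as well. By (C.4) and (I1), $\nu$ has a smooth positive density on each of the finitely many leaves in $E$.

*The expansion.* Put $\phi_s(y)=\Phi(\mathrm isy)$. By (I2), for regular $y\in\mathfrak a$ the phase $\langle\cdot,y\rangle$ on $E$ has critical set $O$, and each critical point is nondegenerate. The stationary phase theorem (Hörmander, 1983, Theorems 7.7.5 and 7.7.6) gives, as $s\to\infty$,
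$$\phi_s(y)\sim\sum_{v\in O}e^{\mathrm is\langle v,y\rangle}s^{-d_v/2}A_v(y)\Big(1+\frac{b_v(y)}{\mathrm is}+\cdots\Big).\tag{C.5}$$
Here $d_v=\dim N_v$, and $A_v$ is a nonzero, locally constant multiple of $J_v^{-1/2}$. The expansion may be differentiated in $y$.

The coefficient $b_v$ is polynomial in the inverse Hessian and in the higher derivatives of the phase, which are linear in $y$. So on each chamber of $W_0$ it is a rational function, homogeneous of degree $-1$, with poles only on the $H_i$ with $i\in I_v$.

Exponentials with distinct frequencies cannot cancel asymptotically. In any identity between such expansions, we may therefore compare the coefficients of each frequency and each power of $s$.

*Computation of $b_v$.* Since $\nu$ lives on the unit sphere, $\Delta\phi_s=-s^2\phi_s$. The function $\phi_s$ is constant on leaves, so (I3) gives $\mathcal L\phi_s=-s^2\phi_s$ on the regular part of $\mathfrak a$.

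Substitute (C.5) at a point where the frequencies $\langle v,y\rangle$ are distinct. Using $2\partial_vA_v+\langle\beta,v\rangle A_v=0$, the next order gives
$$2\,\partial_vb_v=-\frac{\mathcal LA_v}{A_v}=\frac12\operatorname{div}\beta_v+\frac14\big(|\beta|^2-|\beta-\beta_v|^2\big).$$
We claim that
$$|\beta|^2=\sum_i\frac{k_i^2}{\ell_i^2},\qquad|\beta-\beta_v|^2=\sum_{i\notin I_v}\frac{k_i^2}{\ell_i^2}.\tag{C.6}$$
In each case, the sum of cross terms has at most a simple pole along each hyperplane involved. By (I1), it is even under the reflection in that hyperplane. It therefore has no poles, and being homogeneous of degree $-2$, it vanishes.

Since $\operatorname{div}\beta_v=-\sum_{i\in I_v}k_i/\ell_i^2$, we obtain $\partial_vb_v=\sum_{i\in I_v}k_i(k_i-2)/(8\ell_i^2)$ as an identity of rational functions. Also $b_v(y+\lambda v)=\lambda^{-1}b_v(v+y/\lambda)\to0$ as $\lambda\to\infty$, because $b_v$ has no pole at $v$. Hence
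$$b_v(y)=-\sum_{i\in I_v}\frac{k_i(k_i-2)}{8\,\ell_i(v)\,\ell_i(y)}.\tag{C.7}$$

*The wall condition.* By Lemma C.2, $\partial_\eta\Phi=0$ on $H$. By analytic continuation, $\partial_\eta\phi_s=0$ on $H$. The contribution of $v$ to this derivative is
$$e^{\mathrm is\langle v,y\rangle}s^{-d_v/2}A_v\,\big(\mathrm is\langle v,\eta\rangle+q_v+O(s^{-1})\big),\qquad q_v=\langle v,\eta\rangle b_v-\tfrac12\langle\beta_v,\eta\rangle .$$
Take a generic regular $y\in H$. Two distinct points of $O$ then have the same frequency only if they are mirror images in $H$, since both are unit vectors.

If $v\notin H$, its leading term is nonzero and must be cancelled. This forces $v'=s_Hv\in O$, $d_{v'}=d_v$, and $A_{v'}(y)=A_v(y)$. So (a) holds. The polynomials $J_v^2$ and $J_{v'}^2$ are proportional on an open subset of $H$, hence on all of $H$, which gives (b). The next order gives $q_v+q_{v'}=0$.

If $v\in H$, its frequency is not shared, so $q_v=0$. Summing over all vertices gives $\sum_{v\in O}q_v=0$.

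Pairing $v$ with $s_{H_i}v$ shows that
$$\sum_{v\in O\setminus H_i}\frac{\langle v,\eta\rangle}{\ell_i(v)}=c_i\,\ell_i(\eta).$$
Together with (C.7), this yields
$$0=\sum_{v\in O}q_v(y)=-\sum_ic_i\Big(\frac{k_i(k_i-2)}8+\frac{k_i}2\Big)\frac{\ell_i(\eta)}{\ell_i(y)} .$$
This is (c) for generic $y\in H$, and by continuity for every regular $y\in H$. ∎

### C.4 The reflection group and its multiplicities

Let $W$ be generated by $W_0$ and the reflections in the walls of $\Pi$. By (C.4) and Lemma C.4(a), it preserves the finite set $O$, which spans $\mathfrak a$. So $W$ is finite, and it permutes the walls.

Adjacent vertices of $\Pi$ have the same norm, so they are exchanged by the reflection in the wall of their edge. Hence $W$ is transitive on $O$.

It remains to prove that $W$ preserves the focal hyperplanes and their multiplicities. Fix a nonfocal wall $H$ and a focal hyperplane $H_i$, and put $K=H\cap H_i$. We must show that $s_HH_i$ is focal with multiplicity $k_i$.

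*Case 1: $H_i$ is not a wall.* A generic $y\in H_i$ then has a unique maximizer in $O$. That maximizer is fixed by $s_{H_i}$, so it lies in $H_i$. Thus $h=h_{O\cap H_i}$ on $H_i$. Since $h>0$ away from zero, $O\cap H_i$ spans $H_i$.

Choose $v\in(O\cap H_i)\setminus K$. Among the hyperplanes through $K$, only $H_i$ contains $v$, and only $s_HH_i$ contains $s_Hv$. Let $k'$ be the multiplicity of $s_HH_i$, with $k'=0$ if it is not focal. The restrictions of $J_v$ and $J_{s_Hv}$ to $H$ vanish along $K$ to the respective orders
$$\sum_{j:\,H_j\supset K}k_j-k_i\qquad\text{and}\qquad\sum_{j:\,H_j\supset K}k_j-k' .$$
Lemma C.4(b) gives $k'=k_i$.

Case 1 also shows that $W$ permutes the family $\mathcal H$ of all hyperplanes that are focal or are walls.

*Case 2: $H_i$ is a wall.* The members of $\mathcal H$ that contain $K$ correspond to finitely many lines in the plane $\mathfrak a\cap K^\perp$. This family of lines is closed under its own reflections, so it is equally spaced.

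The focal lines among them are equally spaced too, say at angles $j\pi/l$ for $0\le j<l$. Let $\kappa_j>0$ be the weight $c\,k(k+2)$ that Lemma C.4(c) attaches to the $j$th focal line. By $W_0$-invariance, lines whose indices have the same parity have the same $k$ and the same $c$. If $l$ is odd, all the focal lines do.

Consider a nonfocal wall through $K$ at angle $\theta$. Apply Lemma C.4(c) at $y=y_K+\varepsilon(\cos\theta,\sin\theta)$, with $y_K$ generic in $K$. Multiplying by $\varepsilon$ and letting $\varepsilon\to0$ gives
$$Z(\theta):=\sum_{j=0}^{l-1}\kappa_j\cot(\theta-j\pi/l)=0.$$
The function $Z$ is strictly decreasing between consecutive focal lines. So at most one line of the family lies between two consecutive focal lines. By equal spacing, $H$ bisects two of them. We may take its angle to be $\pi/(2l)$, and then $s_H$ sends focal line $j$ to focal line $1-j$ modulo $l$.

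If $l$ is odd, the multiplicities already agree. If $l$ is even, then
$$Z(\theta)=\frac l2\Big(\kappa_0\cot\frac{l\theta}2-\kappa_1\tan\frac{l\theta}2\Big),$$
and $Z(\pi/(2l))=0$ gives $\kappa_0=\kappa_1$. Lines $0$ and $1$ have the same count $c$, because $s_HO=O$. Since $k\mapsto k(k+2)$ is injective on the positive integers, they have the same multiplicity.

Thus $W$ satisfies Definition 3.1, and (C.4) becomes $E=\bigcup_{\gamma\in W}N_{\gamma v}$. This proves Theorem 3.4 and completes the proof of Theorem 3.2. ∎

## D Proofs for Smooth Faces

Throughout this section, $F$ has nonempty interior in $\mathbb R^d$ and $d\ge2$.

### D.1 Spherical harmonics of the regret

For $a,b>0$, let $X_{a,b}=(\chi_a^2/B_b)^{1/2}$, where $B_b\sim\operatorname{Beta}(1,b)$ is independent of the chi-squared variable $\chi^2_a$. Then
$$\mathbb P(X_{a,b}\le r)=\mathbb E\big(1-\chi_a^2/r^2\big)_+^b=\frac{r^a}{2^{a/2}\Gamma(a/2)}\int_0^1x^{a/2-1}(1-x)^be^{-xr^2/2}\,dx.\tag{D.1}$$
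Let $u_0$ be the survival function of $X_{1,(d-1)/2}$. For $j\ge2$, let $u_j$ be the survival function of $X_{j-1,(d+j-1)/2}$.

Expand the support function in spherical harmonics as $h(y)=\sum_jp_j(y)|y|^{1-j}$, where $p_j$ is a homogeneous harmonic polynomial of degree $j$ and $p_0>0$.

**Lemma D.1.** *The mean of $\omega\mapsto\rho(r\omega)$ over the unit sphere is $p_0\,r\,u_0(r)$. For $j\ge2$, its component of degree $j$ is $r\,(ru_j)'(r)\,p_j(\omega)$.*

*Proof.* Let $p$ be harmonic and homogeneous of degree $j$. Put $Y=t+G$ and $r=|t|$. Completing the square and using the mean value property gives
$$\mathbb E\big[p(Y)e^{-\lambda|Y|^2/2}\big]=(1+\lambda)^{-j-d/2}\,p(t)\,e^{-\lambda r^2/(2(1+\lambda))}.$$
Integrate against $\lambda^{a/2-1}d\lambda/(2^{a/2}\Gamma(a/2))$ and substitute $x=\lambda/(1+\lambda)$. By (D.1), for $0<a\le j$,
$$\mathbb E\big[p(Y)|Y|^{-a}\big]=p(t)\,r^{-a}\,\mathbb P(X_{a,b}\le r),\qquad b=j-1+\frac{d-a}2 .\tag{D.2}$$

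The map $h\mapsto\rho$ in (A.3) is linear and commutes with rotations, so it acts on each degree separately. For degree zero, (D.2) with $j=a=1$ gives $\mathbb E[Y/|Y|]=(1-u_0(r))\,t/r$. For degree $j\ge2$, (D.2) with $a=j-1$ shows that the corresponding component of $\mathsf Sh$ is $r(1-u_j(r))\,p_j(\omega)$. Substituting in (A.3) proves both formulas. ∎

**Lemma D.2.** *For every $j\ge2$ and $r>0$,*
$$-\frac{u_j'(r)}{u_j(r)}<-\frac{u_0'(r)}{u_0(r)} .$$

*Proof.* We have $2\log X_{a,b}=\log\chi_a^2+\log(1/B_b)$. The two summands have densities proportional to
$$\exp(az/2-e^z/2)\qquad\text{and}\qquad e^{-z}(1-e^{-z})^{b-1}\mathbf 1_{z>0}.$$
They increase in likelihood ratio order with $a$ and $b$, respectively. The first is log-concave, and the second is log-concave for $b\ge1$.

Adding an independent variable with a log-concave density preserves likelihood ratio order (Shaked and Shanthikumar, 2007, Section 1.C). Raise $b$ first, from $(d-1)/2$ to $(d+j-1)/2\ge1$, and then raise $a$ from $1$ to $j-1$. It follows that the density ratio $u_j'/u_0'$ is nondecreasing.

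Integrating over $[r,\infty)$ gives $u_j(r)\ge u_0(r)\,u_j'(r)/u_0'(r)$. Equality would make the density ratio constant on $[r,\infty)$. By analyticity in (D.1), the two laws would then coincide. This is impossible, since (D.1) is nonincreasing in $a$ and strictly decreasing in $b$. ∎

### D.2 Proof of Theorem 3.5

*Finite radius.* Suppose $C_M=V_M$, and let $\pi$ be given by Lemma A.1. Since $F$ is smooth, (A.2) makes $m_\pi(y)$ a nonnegative multiple of $y$. The Laplace transform of $e^{-|t|^2/2}\pi(dt)$ thus has a radial gradient and is constant on spheres. Hence $\pi$ is rotation invariant.

As $C_M>0=\rho(0)$, it follows that $\rho\equiv C_M$ on a sphere of some radius $r\in(0,M]$. The spherical mean of $\rho$ over radii in $[0,r]$ is then largest at $r$. By Lemma D.1, $(ru_0)'(r)\ge0$, that is,
$$-r\,u_0'(r)/u_0(r)\le1 .$$
By Lemma D.2, $(ru_j)'(r)>0$ for every $j\ge2$. Since $\rho$ is constant on this sphere, Lemma D.1 forces $p_j=0$ for all $j\ge2$. So $h(y)=p_0|y|+p_1(y)$, and $F$ is a ball, contrary to assumption.

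*Infinite radius.* Let $F$ also be strictly convex, so that $\nabla h$ is continuous on the unit sphere. Optimality of $\nabla h(t+G)$ at $t+G$ gives
$$0\le\rho(t)\le\mathbb E\big\langle\nabla h(t+G)-\nabla h(t),\,G\big\rangle\longrightarrow0\qquad(|t|\to\infty).$$
Suppose $C_\infty=V_\infty$, and let $\pi_M$ attain $V_M$. By (A.1), $\int\rho\,d\pi_M\to C_\infty>0$. These priors are therefore tight. A subsequence converges weakly to a prior $\pi$ supported on the compact set $\{\rho=C_\infty\}$.

If $\pi$ violated (A.2), we could improve the plug-in rule on a bounded set of observations. The modified rule would have a bounded continuous risk $\tilde\rho$ with $\int\tilde\rho\,d\pi<C_\infty$. Since $V_M\le\int\tilde\rho\,d\pi_M$, this would give $V_\infty<C_\infty$.

So $\pi$ satisfies (A.2). Lemma A.1 then gives $C_M=V_M$ for every ball containing its support, which contradicts the finite-radius case. ∎
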